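# On the number of samples needed to localize every sparse switch of a linear system

Claude

*Autonomous unpublished manuscript*

**Abstract:** When a known linear system with \(n\) states switches to a faulty one, with at most \(s\) changed entries per row, locating the fault is a sparse regression problem. Its design matrix, however, is generated by the fault itself. We ask how long a pre-planned probing input must be if it is to locate every such fault. For any one fault, \(2s+1\) samples suffice. We prove that for all faults at once the answer is \(\Theta(ns)\) whenever the nominal network is sparse. Every shorter input is defeated by two stable faulty systems that generate identical data, even if the experiment may be reset a small multiple of \(s\) times. For a white Gaussian probe, a zero nominal matrix and faults of spectral norm at most \(\sigma<1\), we find a threshold. Polylogarithmically many samples suffice if \(\sigma^2s\le1\), and the required number has exact order \(n^{\log(\sigma^2s)/\log s}\) if \(\sigma^2s>1\).

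**Key Words:** System Identification, Fault Localization, Universal Inputs, Sample Lower Bounds.

## 1 Introduction

A network can be monitored for faults and attacks by injecting a test signal and comparing the response with a nominal model. Yuan, Nakahira and Tomlin [1] model a fault as a sparse switch in the state matrix and recover it row by row. In their experiments, the number of samples depends on the number of faults at a node and not on the size of the network. They also seek the smallest number \(M^o\) of noiseless samples that distinguishes *any two* parameter sets, and they study it through the spark of the matrix of observed states.

In ordinary compressed sensing, a noiseless guarantee for all sparse vectors costs at most twice as many samples as a guarantee for one. Here the observed states depend on the fault. An attacker who knows the test signal can use some changed entries to create a linear dependence among the states, and can hide other changed entries behind it. We determine how long this can go on.

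Previous sample bounds for sparse dynamics [1, 2, 3] fix the system before the excitation is drawn, as does the generic identifiability theorem of [4]. The dependence of the sensing matrix on the unknown network is discussed in [5, 6]. Inputs that work for a whole class of systems are called universal. Persistently exciting inputs are universal for controllable systems [7], and Shakouri, van Waarde and Camlibel proved the converse [8]. The closest work is their study of universality under prior knowledge [9]. It gives sufficient conditions for general priors, and it shows that persistency of excitation is necessary for certain open sets of pairs \((A,B)\) [9, Theorems 7 and 11]. These converse results do not apply when \(B\) is known and the change in \(A\) is sparse. Indeed, the counterexample in [8] builds \(B\) from the input.

The contributions are as follows.

**A lower bound for every input:** Localizing all faults requires \(\Omega(ns)\) samples, however the input and initial state are designed (Theorem 4.1). This matches a routine upper bound. For \(s=n\), it shows that the order \(n^2\) required by persistency of excitation is still necessary when \(B=I\) is known.

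**A threshold for white probes:** Under the norm assumption \(\sigma<1\) used in [1], white noise localizes all faults in polylogarithmic time if and only if \(\sigma^2s\le1\). Above the threshold, we find the number of samples up to a constant factor (Theorem 5.1).

### Notations

The vector \(e_i\) is the \(i\)th canonical basis vector, and \(\|\cdot\|\) is the Euclidean or spectral norm. A vector is \(d\)-sparse if it has at most \(d\) nonzero entries. For \(1\le s\le n\), \(\mathcal S_s\) is the set of real \(n\times n\) matrices with \(s\)-sparse rows. Coordinates are also called nodes. The space of real polynomials in \(z\) of degree less than \(d\) is \(P_d\), with \(P_0=\{0\}\). A product of two linear spaces means the span of all products.

## 2 Preliminary – Gaussian matrices –

Section 5 uses two standard facts.

**Proposition 2.1** Let \(\Gamma\) be an \(R\times p\) matrix with independent \(\mathcal N(0,1)\) entries.

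(i) For \(1\le d\le p\) and \(\tau>0\), with probability at least \(1-2e^{-\tau^2/2}\), every \(d\)-sparse unit vector \(g\) satisfies
\[
\big|\,\|\Gamma g\|-\sqrt R\,\big|\le3\sqrt{d\log(ep/d)}+\tau .
\]

(ii) If \(p\to\infty\) and \(R/p\to0\), then \(\min_{\|y\|=1}\|\Gamma^Ty\|_1\ge p/2\) with probability tending to one.

Part (i) is the singular value bound of [10] with a union bound over supports. Part (ii) follows from Gordon's inequality [11] and Gaussian concentration. By comparing support functions, (ii) says that \(\Gamma[-1,1]^p\) contains the Euclidean ball of radius \(p/2\).

## 3 Problem description

We use the noiseless model of [1, Section 5], with the switching time known and set to zero:
\[
x(t+1)=Fx(t)+u(t),\qquad F=A+\Delta,\quad \Delta\in\mathcal S_s. \tag{1}
\]
The nominal matrix \(A\) is known. A *probe* of length \(M\) is a sequence \(u(0),\dots,u(M-1)\) fixed in advance, and the data are \(x(0),\dots,x(M)\). Let \(X_M=[x(0),\dots,x(M-1)]\) be generated by \(\Delta\). Another fault \(\Delta'\) generates the same data if and only if \((\Delta-\Delta')X_M=0\).

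Throughout, we write \(\xi(0)=x(0)\) and \(\xi(t)=u(t-1)\), so that \(x(t)=\sum_{k=0}^tF^k\xi(t-k)\).

**Definition 3.1** A probe is *universal* if, for every \(x(0)\), distinct faults in \(\mathcal S_s\) generate distinct data. The least length of a universal probe is \(M^o(A,s)\).

**Example 1** Let \(n=5\), \(s=1\), \(A=0\) and \(x(0)=(1,\dots,1)^T\). Suppose that \(\alpha=u_2(0)-u_1(0)\ne0\). The entries
\[
\Delta_{13}=\alpha,\qquad \Delta_{34}=\big(u_2(1)-u_1(1)-\alpha u_3(0)\big)/\alpha
\]
force \(x_1(t)=x_2(t)\) for \(t=0,1,2\). With \(M=3\), a further fault at position \((5,1)\) cannot be told from one at \((5,2)\).

The following bounds are routine. Part (a) is the spark argument of [12] used in [1], and part (b) is a dimension count in the manner of [13].

**Proposition 3.2** Let \(A\) be arbitrary.

(a) For fixed \(\Delta\) and \(x(0)\), almost every probe of length \(2s+1\) distinguishes \(\Delta\) from all other faults in \(\mathcal S_s\).

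(b) Almost every probe of length \(n(s+1)+2s\) is universal.

(c) No probe of length at most \(n\) is universal.

**Proof:** (a) The map from \(u(0),\dots,u(2s-1)\) to \(x(1),\dots,x(2s)\) is an affine bijection. So for almost every probe, no nonzero \(2s\)-sparse vector is orthogonal to all these states.

(b) A probe that is not universal admits a fault \(\Delta\), a \(2s\)-sparse unit vector \(v\), and a trajectory \(x(0),\dots,x(M-1)\) in \(v^\perp\). These objects range over a semialgebraic set of dimension at most \(ns+2s-1+(n-1)M<n(M-1)\). They determine \(u(0),\dots,u(M-2)\) polynomially, so such probes form a null set.

(c) Let \(J=\sum_{i<n}e_ie_{i+1}^T\). The matrix with rows \(e_1^T(A+\tau J)^t\), \(0\le t<n\), has a determinant with leading term \(\tau^{n(n-1)/2}\), so it is invertible for some \(\tau\). For \(\Delta=\tau J\), some \(x(0)\) then gives \(x_1(t)=0\) for all \(t<n\). Take \(\Delta'=\Delta+e_ne_1^T\). □

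Two questions remain.

**Designed probes:** Can a well-chosen probe do substantially better than (b), perhaps with a chosen initial state or a few resets?

**White probes:** Does white noise locate all faults quickly if they are contractions?

## 4 Fundamental limitation – arbitrary probes –

An *experiment* consists of an initial state and a probe, both prescribed by the designer. Several experiments may be run on the same faulty system.

**Theorem 4.1** Let \(A\) have at most \(a\) nonzero entries per row, and let \(k\ge1\) be an integer with \(16k\le s-a\). Consider any \(N\le k\) experiments whose total length satisfies
\[
M\le nk/24 .
\]
Then two distinct faults \(\Delta,\Delta'\in\mathcal S_s\) generate the same data in all the experiments. They can be chosen so that \(A+\Delta\) and \(A+\Delta'\) have different zero patterns and arbitrarily small spectral radius, while \(\|\Delta-\Delta'\|\) is arbitrarily large.

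**Corollary 4.2** If \(A\) has at most \(s/2\) nonzero entries per row, then \(M^o(A,s)=\Theta(ns)\), with absolute constants, for all \(1\le s\le n\).

**Proof:** The upper bound is Proposition 3.2(b). For the lower bound, use Theorem 4.1 with \(k=\lfloor s/32\rfloor\) if \(s\ge32\), and Proposition 3.2(c) otherwise. □

**Remark 1** The restriction on \(N\) has the right order. With \(2s\) experiments of length one from generic initial states, every fault is identified. Removing the factor \(n\) therefore takes \(\Theta(s)\) resets when \(s\) is large and \(a\le s/2\).

**Remark 2** It is asserted in [1, Section 5.2], by appeal to the Cayley–Hamilton theorem, that an input which eventually distinguishes all parameter sets does so within \(n\) samples. Theorem 4.1 and Proposition 3.2(b) show that this is false in general.

### 4.1 Signals as truncated power series

Let the experiments have lengths \(M_1,\dots,M_N\), and put
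\[
\Lambda=\bigoplus_{l=1}^N\mathbb R[z]/(z^{M_l}),\qquad \dim\Lambda=M .
\]
Node \(j\) has signals \(\xi_j,x_j\in\Lambda\), given in each experiment by \(\sum_t\xi_j(t)z^t\) and \(\sum_tx_j(t)z^t\). Equation (1) becomes \(x=\xi+zFx\). Our aim is to find a sparse \(F\) and a sparse \(v\ne0\) with \(v^Tx=0\) in \(\Lambda\).

We use two elementary facts.

**(F1)** For a subspace \(W\subset\Lambda\) and a polynomial \(h\ne0\), we have \(\dim hW\ge\dim W-N\deg h\). Indeed, polynomials with nonzero constant term act invertibly, and the kernel of \(z^t\) has dimension at most \(Nt\).

**(F2)** Let \(W_0\subset W_1\subset\cdots\) be subspaces with \(zW_0\subset W_1\) and \(W_{d+1}=W_d+zW_d\) for \(d\ge1\). Multiplication by \(z\) maps \(W_d/W_{d-1}\) onto \(W_{d+1}/W_d\). Hence the increments \(\dim W_d-\dim W_{d-1}\) are nonincreasing, and the \(d\)th is at most \(M/d\).

The faulty network will consist of a set \(L\) of *sources*, whose rows of \(F\) are zero, and a chain of \(K\) small dense *blocks*. The sources will cancel the probe signals entering the blocks. Write
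\[
V_d=P_d\cdot\operatorname{span}\{\xi_j:j\in L\}.
\]
Block \(i\) will have a denominator \(q_i\in P_{m+1}\) and will pass on the output of block \(i+1\) with a numerator \(f_i\in zP_m\). Set
\[
D=Km,\qquad q=\prod_{i=1}^Kq_i,\qquad w_i=\prod_{l<i}f_l\prod_{l>i}q_l ,
\]
so that \(\deg w_i\le D-m\).

The argument rests on three lemmas, proved in the Appendix. The first shows that a few connections per block can supply every signal in \(V_{D+1}\).

**Lemma 4.3** Let \(m\ge2\) and \(E=D-K\). There are sets \(L_0,S_1,\dots,S_K\subset L\) with
\[
|L_0|\le M/E+N,\qquad |S_i|\le|L_0|+\lceil M/E+|L|/K\rceil
\]
such that, for a dense set of choices \((f_i,q_i)_{i\le K}\in(zP_m\times P_{m+1})^K\),
\[
V_{D+1}=\sum_{j\in L_0}\mathbb R\,q\,\xi_j+\sum_{i=1}^K\sum_{j\in S_i}zw_iP_m\,\xi_j. \tag{2}
\]

Counting dimensions easily gives polynomial relations among signals. Since the input matrix is fixed, however, an arbitrary relation need not come from a system of the form (1). The second lemma produces relations of full rank, and the third realizes them.

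**Lemma 4.4** Let \(m=2k\), let \(W\subset\Lambda\) be a subspace, and let \(Y\) be the span of \(\zeta_1,\dots,\zeta_b\in\Lambda\). Put \(W_d=P_{d+1}W+P_dY\). If
\[
\dim W_k-\dim W_0\le k(b-m-N), \tag{3}
\]
then there are polynomials \(p_1,\dots,p_b\) that span \(P_m\) and satisfy \(\sum_jp_j\zeta_j\in P_{m+1}W\).

**Lemma 4.5** Let the entries of \(p=(p_1,\dots,p_b)^T\) span \(P_m\), and let \(q\in P_{m+1}\) with \(q(0)\ne0\). There are \(G\in\mathbb R^{b\times b}\) and \(c\in\mathbb R^b\setminus\{0\}\) with \(c^T(I-zG)^{-1}=p^T/q\). Every nonzero eigenvalue of \(G\) is the reciprocal of a root of \(q\).

### 4.2 Construction of the two faults

**Proof:** (Theorem 4.1) Put \(m=2k\), \(b=4k\) and \(K=\lfloor n/(8k)\rfloor\). Since \(n\ge16k\), we have \(K\ge2\) and \(n\le12kK\). Therefore
\[
M\le k^2K/2,\qquad D-m\ge kK,\qquad E\ge kK. \tag{4}
\]

*Step 1: the sources.* Let \(D'=D-k+1\). Choose \(4kK-1\) sources one at a time, each maximizing the increase in \(\dim V_{D'}\). The greedy increases are nonincreasing and have sum at most \(M\). So every remaining node \(j\) satisfies
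\[
\dim(V_{D'}+P_{D'}\xi_j)-\dim V_{D'}\le M/(4kK)\le k/8. \tag{5}
\]
Among the remaining nodes, choose disjoint blocks \(B_1,\dots,B_K\) of size \(b\) and one further node \(\star\). This uses \(8kK\le n\) nodes in all.

Apply Lemma 4.3, choosing each \(q_i\) close to the constant polynomial \(1\). By (4), \(|L_0|\le2k\) and \(|S_i|\le7k\).

*Step 2: a relation for each block.* Fix \(i\), and take \(W=V_{D-m+1}\) and \(\zeta_j=w_i\xi_j\) for \(j\in B_i\). Then
\[
W_k\subset V_{D'}+\sum_{j\in B_i}P_{D'}\xi_j .
\]
By (F2), (4) and (5),
\[
\dim W_k-\dim W_0\le\frac{kM}{D-m}+\frac{bk}{8}\le k^2\le k(b-m-N).
\]
Lemma 4.4 gives a vector \(p^{(i)}\), whose entries span \(P_m\), with \(w_i\,p^{(i)T}\xi_{B_i}\in V_{D+1}\). Sum over \(i\) and use (2). There are scalars \(\alpha_j\) and polynomials \(r_{ij}\in P_m\) such that
\[
\sum_{i=1}^Kw_i\Big(p^{(i)T}\xi_{B_i}+z\sum_{j\in S_i}r_{ij}\xi_j\Big)+q\sum_{j\in L_0}\alpha_j\xi_j=0. \tag{6}
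\]

*Step 3: the network.* Let \((G_i,c_i)\) realize \(p^{(i)T}/q_i\) as in Lemma 4.5. Because the entries of \(p^{(i)}\) span \(P_m\), there are real vectors \(\beta_i,\beta_{ij}\) with
\[
p^{(i)T}\beta_i=f_i/z,\qquad p^{(i)T}\beta_{ij}=r_{ij}.
\]
Put \(y_i=c_i^Tx_{B_i}\) and \(y_{K+1}=0\). Define the rows of \(F\) in block \(i\) by
\[
(Fx)_{B_i}=G_ix_{B_i}+\beta_iy_{i+1}+\sum_{j\in S_i}\beta_{ij}x_j ,
\]
and let all other rows be zero. Each row has at most \(4k+4k+7k=15k\) nonzero entries.

The sources satisfy \(x_j=\xi_j\), so
\[
q_iy_i=p^{(i)T}\xi_{B_i}+z\sum_{j\in S_i}r_{ij}\xi_j+f_iy_{i+1}.
\]
Eliminating \(y_2,\dots,y_K\) shows that \(qy_1\) is the first sum in (6). Let \(v\) equal \(c_1\) on \(B_1\), \(\alpha_j\) at \(j\in L_0\), and zero elsewhere. Then \(v\) is nonzero and \(6k\)-sparse, and \(q\,v^Tx=0\). As \(q(0)\ne0\), we conclude that \(v^Tx=0\).

*Step 4: the hidden entries.* For \(\tau\ne0\), the matrix \(F'=F+\tau e_\star v^T\) generates the same data as \(F\). Row \(\star\) of \(F\) is zero, so the zero patterns differ, and both \(F-A\) and \(F'-A\) lie in \(\mathcal S_s\).

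Both \(F\) and \(F'\) are block triangular, with diagonal blocks \(G_i\) and zeros. Their spectral radii tend to zero as the \(q_i\) tend to \(1\). Finally, \(\tau\) may be as large as we wish. □

## 5 Contractive faults – white probes –

Theorem 4.1 places no bound on the norm of the fault. We now take \(A=0\) and restrict the faults to
\[
\mathcal S_{s,\sigma}=\{\Delta\in\mathcal S_s:\|\Delta\|\le\sigma\}.
\]
Let \(\xi(0),\xi(1),\dots\) be independent \(\mathcal N(0,I)\) vectors. This describes a white probe that is already running when the switch occurs. Let \(M^w\) be the least \(M\) at which this realization gives distinct data for distinct faults in \(\mathcal S_{s,\sigma}\).

**Theorem 5.1** Fix \(s\ge2\) and \(\sigma,\varepsilon\in(0,1)\), and put \(\theta=\log(\sigma^2s)/\log s\). There are \(c,C>0\), depending only on \(s,\sigma,\varepsilon\), such that for all large \(n\), with probability at least \(1-\varepsilon\):

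(i) \(M^w\le C\log n\) if \(\sigma^2s<1\);

(ii) \(M^w\le C\log^3n\) if \(\sigma^2s=1\);

(iii) \(cn^\theta\le M^w\le Cn^\theta\) if \(\sigma^2s>1\).

**Remark 3** The threshold has the form of the Kesten–Stigum condition [14]. A node can receive signals from \(s^k\) nodes at distance \(k\), with total weight \(\sigma^k\) in Euclidean norm. If the weights are aligned with a known probe, their effect has size \((\sigma\sqrt s)^k\).

### 5.1 Upper bounds

**Proof:** Let \(F\in\mathcal S_{s,\sigma}\), let \(v\) be a \(2s\)-sparse unit vector, and put \(g_k=(F^T)^kv\). Then \(\|g_k\|\le\sigma^k\), and \(g_k\) is \(d_k\)-sparse with \(d_k=\min(n,2s^{k+1})\). Define
\[
\Sigma_n=\sum_{k\ge0}\sigma^k\sqrt{d_k\log(en/d_k)} .
\]

Fix \(k_0\) with \(\sigma^{k_0}/(1-\sigma)\le1/2\). Let \(M=k_0R\), and keep only the times \(t_r=rk_0-1\) for \(1\le r\le R\). Let \(\Gamma_k\) have rows \(\xi(t_r-k)^T\), with \(\xi=0\) at negative times. Then
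\[
\big(v^Tx(t_r)\big)_{r\le R}=\sum_{k\ge0}\Gamma_kg_k .
\]

The matrix \([\Gamma_0,\dots,\Gamma_{k_0-1}]\) has independent standard Gaussian entries. The vector \((g_0,\dots,g_{k_0-1})\) has \(O(1)\) nonzero entries and norm at least one. Each later \(\Gamma_k\) is a standard Gaussian matrix with some rows replaced by zero.

Apply Proposition 2.1(i) to the first matrix with parameter \(\tau\), and to each later \(\Gamma_k\) with parameter \(\tau+k\). For a large constant \(\tau\), the failure probabilities sum to at most \(\varepsilon/2\). Otherwise, for all \(F\) and \(v\) simultaneously,
\[
\begin{aligned}
\|X_M^Tv\|&\ge\sqrt R-O(\sqrt{\log n})-\sum_{k\ge k_0}\sigma^k\Big(\sqrt R+3\sqrt{d_k\log(en/d_k)}+\tau+k\Big)\\
&\ge\tfrac12\sqrt R-O(\Sigma_n).
\end{aligned}
\]
This is positive once \(R\) is a large multiple of \(\Sigma_n^2\). Hence \(M^w=O(\Sigma_n^2)\).

Let \(k_*\) be the first index with \(d_k=n\). The terms of \(\Sigma_n\) with \(k\ge k_*\) sum to \(O(n^{\theta/2})\). Each earlier term is \(O((\sigma\sqrt s)^k\sqrt{\log n})\), and \(k_*=O(\log n)\). This gives (i) and (ii).

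The term with index \(k_*-i\) is also \(O(n^{\theta/2}(\sigma\sqrt s)^{-i}\sqrt{1+i})\). When \(\sigma^2s>1\), summing over \(i\) gives the upper bound in (iii). □

### 5.2 Lower bound

**Proof:** Assume \(\sigma^2s>1\), and put \(\beta=\sigma/\sqrt s\). We build a forest whose inner levels cancel the first few samples and whose leaves cancel the rest.

*Step 1: the forest.* Let \(H\) be a large constant, to be chosen below, and put \(\gamma=\frac14\mathbb P(|\mathcal N(0,1)|\ge H)\). With probability tending to one, at least \(\gamma n\) of the first \(\lfloor n/2\rfloor\) nodes satisfy \(|\xi_j(0)|\ge H\). Call these nodes *large*. Condition on the values \(\xi_j(0)\), \(j\le n/2\), assuming this event.

Let \(h\) be the largest integer with \(3s^h\le\gamma n\). Level \(0\) of the forest has three roots. At each level \(k<h\), a node with the largest \(|\xi_j(0)|\) is *terminal*, and every other node has \(s\) children. The level sizes obey \(\nu_{k+1}=s(\nu_k-1)\), so induction gives
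\[
s^k+2\le\nu_k\le3s^k .
\]
Fill the levels below \(h\) with large nodes. Take level \(h\) and one further node \(\star\) from the second half of the nodes. Use index order in both cases.

We will choose numbers \(g_j\) with \(|g_j|\le\beta^k\) on level \(k\), with equality at every node that has children. Set \(F_{ij}=g_j/g_i\) when \(j\) is a child of \(i\), and set all other entries to zero. Then \(|F_{ij}|\le\beta\). Let \(v\) be the restriction of \(g\) to the roots. The vector \((F^T)^kv\) is the restriction of \(g\) to level \(k\), and it vanishes for \(k>h\). Define
\[
\eta_k(t)=\sum_{j\text{ in level }k}g_j\xi_j(t),\qquad
\rho(t)=\sum_{k<\min(t,h)}\eta_k(t-k).
\]
Then
\[
v^Tx(t)=\begin{cases}\rho(t)+\eta_t(0),&t<h,\\ \rho(t)+\eta_h(t-h),&t\ge h.\end{cases} \tag{7}
\]

*Step 2: the times \(t<h\).* For \(k<h\), the sum \(\eta_k(0)\) can be given any value of modulus at most \(\beta^k\sum_{j\text{ in level }k}|\xi_j(0)|\). To see this, let \(j_*\) be the terminal node and flip the other signs one at a time. Their contribution moves from its minimum to its maximum in steps of at most \(2\beta^k|\xi_{j_*}(0)|\). Varying \(g_{j_*}\) in \([-\beta^k,\beta^k]\) fills the gaps.

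In particular, every value of modulus at most \(H(\sigma\sqrt s)^k\) is attainable. For \(k=0,\dots,h-1\) in turn, use a fixed measurable rule to arrange \(\eta_k(0)=-\rho(k)\) whenever \(|\rho(k)|\le H(\sigma\sqrt s)^k\). Otherwise declare failure and put \(g_j=\beta^k\) on that level.

Under our conditioning, the coefficients on level \(k\) depend only on the signals of earlier levels. They are therefore independent of \(\xi_j(t)\) for \(j\) in level \(k\) and \(t\ge1\). It follows that \(\mathbb E\,\eta_k(t)^2\le\nu_k\beta^{2k}\le3\sigma^{2k}\) for \(k<h\) and \(t\ge1\). Minkowski's inequality gives
\[
\mathbb E\,\rho(t)^2\le\kappa:=3/(1-\sigma)^2\qquad\text{for all }t.
\]
By Chebyshev's inequality, the failure probability is at most \(\kappa H^{-2}\sum_{k\ge0}(\sigma^2s)^{-k}\). Choose \(H\) to make this at most \(\varepsilon/8\).

*Step 3: the times \(h\le t<M\).* Let \(M=\lfloor cn^\theta\rfloor\). By Markov's inequality, the vector \((\rho(t))_{h\le t<M}\) has norm at most \(\sqrt{8\kappa M/\varepsilon}\), except with probability \(\varepsilon/8\).

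The entries \(\xi_j(t-h)\), for \(h\le t<M\) and \(j\) in level \(h\), form a standard Gaussian matrix. Since \(\theta<1\), we have \(M/\nu_h\to0\). By Proposition 2.1(ii), with probability tending to one, the admissible coefficients on level \(h\) produce every vector \((\eta_h(t-h))_{h\le t<M}\) of norm at most
\[
\tfrac12\beta^h\nu_h\ge\tfrac12s^{h\theta/2}\ge\tfrac12\Big(\frac{\gamma n}{3s}\Big)^{\theta/2}.
\]
For small \(c\), this exceeds \(\sqrt{8\kappa M/\varepsilon}\). By (7), we can then make \(v^TX_M=0\). The total failure probability is below \(\varepsilon/2\) for large \(n\).

*Step 4: the two faults.* Write \(v=v'+v''\), where \(v''\) is the part on the terminal root. Put
\[
\Delta=F+\beta e_\star v'^T,\qquad \Delta'=F-\beta e_\star v''^T .
\]
Node \(\star\) feeds no other node, so \(v^TX_M=0\) still holds. The faults differ by \(\beta e_\star v^T\ne0\) and generate the same data. In each matrix, the rows are \(s\)-sparse, have norm at most \(\sigma\), and have disjoint supports. Both therefore lie in \(\mathcal S_{s,\sigma}\), and \(M^w>M\). □

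**Remark 4** These two faults differ in at most three entries, all in one row, and two of the differences have size \(\sigma/\sqrt s\). The ambiguity thus concerns the location of the fault and does not shrink with \(n\).

**Remark 5** Pauses remove the polynomial cost in (iii). By Proposition 2.1(i), there is a matrix \(\Gamma\) with \(R=O(\log n)\) rows, each of norm at most \(2\sqrt n\), such that \(\|\Gamma v\|\ge\sqrt R/2\) for all \(2s\)-sparse unit vectors \(v\). Start from rest and apply its rows as pulses, \(\ell\) steps apart, where \(2\sqrt n\,\sigma^\ell/(1-\sigma)\le1/4\). The state just after each pulse is within \(1/4\) of that pulse. Hence \(\|X_M^Tv\|\ge\sqrt R/4\) for every fault in \(\mathcal S_{s,\sigma}\), with \(M=O(\log^2n)\).

## 6 Discussions

The number of samples needed for noiseless fault localization depends on whether the fault may depend on the probe. A random probe drawn independently of the fault needs at most \(2s+1\) samples. A probe known to an attacker needs \(\Theta(ns)\), which is the order of the number of faulty entries in the whole network, although each sample reveals \(n\) numbers. This gives a reason to keep the excitation secret, as is done against replay attacks [15], even when all sensors are trustworthy. If the probe must be public, resets help, and so do pauses when the faulty system is a contraction.

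Three questions are not settled here. We have not found the best constant in Corollary 4.2. The proof of Theorem 4.1 cancels the nominal couplings, so it does not cover a nominal matrix with more than \(s\) nonzero entries per row. Finally, inputs chosen online from the observed states, as in [16], lie outside our lower bounds.

## A Proofs

**Proof:** (Lemma 4.3) We use the following observation. Suppose that finitely many vectors of a fixed space depend polynomially on real parameters. If they span the space for one parameter value, then some minor is a nonzero polynomial, so they span it on a dense open set of values.

*Step 1: delays below \(K\).* By (F1) and (F2), \(zV_{E+1}\) has codimension at most \(M/E+N\) in \(V_{E+2}=V_1+zV_{E+1}\). Choose \(L_0\subset L\) of at most this size with
\[
V_1\subset\operatorname{span}\{\xi_j:j\in L_0\}+zV_{E+1}.
\]
Multiply this inclusion by \(z^t\) for \(t=K-1,\dots,0\) in turn. It expresses \(z^tV_1\) through signals from \(L_0\) and the spaces \(z^{t'}V_1\) with \(t<t'\le D\). Therefore
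\[
V_{D+1}=\sum_{j\in L_0}P_{D+1}\xi_j+z^KV_{E+1}. \tag{8}
\]

*Step 2: distributing the sources.* Order \(L\), and let
\[
Q_j=\Big\{p\in P_{E+1}:p\,\xi_j\in\sum_{j'<j}P_{E+1}\xi_{j'}\Big\}.
\]
The codimensions \(\delta_j\) of these spaces satisfy \(\sum_j\delta_j=\dim V_{E+1}\le M\).

For \(\lambda\in\mathbb R^E\), put \(h=\prod_l(z-\lambda_l)\). When the \(\lambda_l\) are distinct, \(h\) and the polynomials \(h/(z-\lambda_l)\) form a basis of \(P_{E+1}\). So for each \(j\), there are a value of \(\lambda\) and a set \(T\) of size \(\min(\delta_j,E)\) such that
\[
h\ \text{ and }\ h/(z-\lambda_l),\ l\in T,\quad\text{span }P_{E+1}\text{ modulo }Q_j. \tag{9}
\]
Permuting the coordinates of \(\lambda\) shows that every set \(T\) of this size satisfies (9) for some \(\lambda\). By the observation, a single \(\lambda\) works for all \(j\) and all such \(T\). Fix it, and factor \(h=h_1\cdots h_K\) with \(\deg h_i=m-1\).

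Assign to source \(j\) a set \(I_j\) of \(\min(K,\lceil\delta_j/(m-1)\rceil)\) blocks. Deal the blocks out cyclically, one source after another. Each block is then assigned to at most \(\lceil M/E+|L|/K\rceil\) sources. Put \(S_i=L_0\cup\{j:i\in I_j\}\).

The space \((h/h_i)P_m\) lies in \(P_{E+1}\). It contains \(h\), and it contains \(h/(z-\lambda_l)\) for every root \(\lambda_l\) of \(h_i\). By (9) and induction on \(j\),
\[
\sum_{j\in L}\sum_{i\in I_j}(h/h_i)P_m\,\xi_j=V_{E+1}. \tag{10}
\]

*Step 3: choosing the filters.* Consider the two conditions
\[
\sum_{j\in L_0}P_{D+1}\xi_j+\sum_{j\in L}\sum_{i\in I_j}zw_iP_m\,\xi_j=V_{D+1},
\qquad
\mathbb Rq+\sum_izw_iP_m=P_{D+1}.
\]
In each, the left side is contained in the right side for all \((f_i,q_i)\). The first holds at \(f_i=q_i=zh_i\) by (8) and (10), since there \(zw_i=z^Kh/h_i\). This choice need not be realizable, as it serves only to exhibit a nonzero minor. The second holds at \(f_i=z^m\), \(q_i=1\). By the observation, both hold on a dense open set. Since \(L_0\subset S_i\) for every \(i\), together they imply (2). □

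**Proof:** (Lemma 4.4) Let
\[
\mathcal K=\Big\{p\in P_m^b:\sum_jp_j\zeta_j\in P_{m+1}W\Big\}.
\]
Regard \(p\in P_m^b\) as the linear map \(\omega\mapsto\sum_j\omega_jp_j\) from \(\mathbb R^b\) to \(P_m\). Choose \(p\in\mathcal K\) of maximal rank, and suppose that it is not onto. Then \(U=\ker p\) has dimension at least \(b-m+1\), and some functional \(\phi\ne0\) on \(P_m\) vanishes on \(\operatorname{im}p\).

*Step 1: functionals on \(\Lambda\).* Every \(p'\in\mathcal K\) maps \(U\) into \(\operatorname{im}p\), since otherwise \(p+\tau p'\) would have larger rank for small \(\tau\ne0\). This observation is due to Flanders [17]. Thus, for \(\omega\in U\), the functional \(p'\mapsto\sum_j\omega_j\phi(p'_j)\) vanishes on \(\mathcal K\).

Now \(\mathcal K\) is the kernel of the map \(P_m^b\to\Lambda/P_{m+1}W\). So there are functionals \(\ell_\omega\) on \(\Lambda\), linear in \(\omega\in U\), with
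\[
\ell_\omega(P_{m+1}W)=0,\qquad \ell_\omega(f\zeta_j)=\omega_j\phi(f)\quad(f\in P_m). \tag{11}
\]

*Step 2: their shifts are independent.* Let \(d\) be the least nonnegative integer for which some nonzero \(h\in P_{d+1}\) satisfies \(\phi(hP_{m-d})=0\), and fix such an \(h\). We have \(d\ge1\) because \(\phi\ne0\). We have \(d\le k\) because \(d=k\) imposes \(k\) linear conditions on \(k+1\) coefficients. Put \(r=m-d+1\), so that \(r>k\) and \(r-d\ge1\).

Define a linear map
\[
\Theta:P_d\otimes U\to W_r^*,\qquad \Theta(g\otimes\omega)(y)=\ell_\omega(gy).
\]
Suppose that \(\Theta(\sum_lg_l\otimes\omega^l)=0\), with the \(\omega^l\) linearly independent. Evaluating at \(f\zeta_j\) gives \(\sum_l\omega^l_j\,\phi(g_lf)=0\) for all \(j\) and all \(f\in P_r\). Hence \(\phi(g_lP_{m-(d-1)})=0\) for every \(l\). Minimality of \(d\) forces \(g_l=0\). So \(\Theta\) is injective.

*Step 3: counting.* Every functional in the image of \(\Theta\) vanishes on the subspace \(hW_{r-d}\) of \(W_r\). Indeed, for \(g\in P_d\),
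\[
ghW_{r-d}\subset P_{m+1}W+hP_{m-d}Y,
\]
and \(\ell_\omega\) vanishes on the right side by (11). Using (F1),
\[
d\dim U\le\dim W_r-\dim hW_{r-d}\le\dim W_r-\dim W_{r-d}+Nd .
\]
By (F2), the sequence \(\dim W_i\) is concave. Therefore
\[
b-m+1-N\le\frac{\dim W_r-\dim W_{r-d}}{d}\le\frac{\dim W_r-\dim W_0}{r}\le\frac{\dim W_k-\dim W_0}{k}.
\]
This contradicts (3). □

**Proof:** (Lemma 4.5) We use the shift realization [18]. The space \(P_m/q\) of power series is invariant under the backward shift \(\mathcal B\varphi=(\varphi-\varphi(0))/z\). The map \(\Phi\omega=p^T\omega/q\) sends \(\mathbb R^b\) onto this space. Let \(\Phi^+\) be a right inverse, and put
\[
G=\Phi^+\mathcal B\Phi,\qquad c=p(0)/q(0).
\]
The identity \(\Phi G=\mathcal B\Phi\) reads \((p^T/q)(I-zG)=c^T\). We have \(c\ne0\) because the span of the \(p_j\) contains \(1\).

A nonzero eigenvalue \(\mu\) of \(G\) is an eigenvalue of \(\mathcal B\) on the complexification of \(P_m/q\). The corresponding eigenvector is a multiple of \(1/(1-\mu z)\), so \(q(1/\mu)=0\). □
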